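# Exponential Gaps Between the Degrees of Relatedness and Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geiger and Heckerman proved that, in a strictly positive distribution of binary variables, two variables that are independent in every context are disconnected in a minimal Bayesian network. We determine how far this theorem extends from no dependence to little dependence. Suppose that, in every context on $n$ other variables, a hidden variable with $r$ states makes two sets of variables independent. Then the distribution is trivially a mixture of $r2^n$ networks in which the two sets are disconnected. For $r=1$, the theorem reduces this number to one. We show that at least $2^{\lfloor n/3\rfloor}/3$ networks may be needed for $r=2$, that $2^n$ may be needed for $r=3$, and that the trivial bound is asymptotically exact as $r$ grows, uniformly in $n$. For $r=3$, an exponential lower bound holds even if any fixed total variation error below $1/4$ is allowed. All our examples are strictly positive and binary.

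**Index Terms**—Bayesian multinets, conditional independence, hidden variables, nonnegative rank.

## I. INTRODUCTION

A probabilistic model is easier to acquire when it can be divided into parts that are assessed separately. An expert seldom describes such a division directly. More often, the expert reports how some variables bear on others once certain facts are known. Geiger and Heckerman [8] showed that these reports suffice. For strictly positive binary distributions, two variables are independent in every context if and only if they lie in different components of a minimal Bayesian network.

Complete independence is rare, and a common remedy is to introduce a hypothesis variable. Consider, for example, two groups of findings $A$ and $B$, one further finding $z$, and the distribution

$$p(A,B,z)=\pi\,p_1(A,z)\,p_1(B)+(1-\pi)\,p_2(A)\,p_2(B,z).$$

Under each of the two hypotheses, $A$ and $B$ are disconnected. The finding $z$ belongs with $A$ under the first hypothesis and with $B$ under the second. Similarity networks and Bayesian multinets [7] were designed for structure that changes with the hypothesis in this way. Whatever we learn about $z$, a hidden variable with two states explains all the dependence between $A$ and $B$.

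This paper asks about the converse. If $r$ hidden states explain the dependence in each context separately, how many hypotheses are needed to disconnect $A$ from $B$? Let $F(r,n)$ be the worst case over strictly positive binary distributions with $n$ variables outside $A\cup B$. Treating every assignment to these variables separately gives $F(r,n)\le r2^n$. The theorem of [8] gives $F(1,n)=1$. We prove

$$F(2,n)\ge \tfrac13\,2^{\lfloor n/3\rfloor},\qquad F(3,n)\ge 2^n,\qquad F(r,n)\ge (r-6r^{4/5}-4)\,2^n .$$

Thus $r=1$ is the only case with a bound independent of $n$, and $F(r,n)=\Theta(r2^n)$ throughout the range $r\ge3$. The examples for $r=2$ and $r=3$ have $O(n)$ variables in all. The conjecture in [8], on dropping positivity and binary domains, concerns $r=1$ and is not addressed here.

The closest earlier work, apart from [8], is algebraic. Moshkovitz and Zhu [13] compare the largest rank attained by a matrix of multilinear forms with its partition rank. These are analogues of our two quantities in which negative entries are allowed. Our examples for the first two bounds above are signed sums of two and three products, respectively, so lower bounds on partition rank cannot yield them. Subtraction is known to give large savings for matrices [6], tensors [1], and circuits [12], [14]. Here, however, the table of every context must itself have a small *nonnegative* decomposition. We know of no earlier lower bound for $F(r,n)$ that grows with $n$.

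Section II defines the two quantities. Section III treats two hidden states, and Section IV treats three or more. Section V shows that approximation does not close the gap when $r=3$.

## II. DEGREES OF RELATEDNESS AND CONNECTEDNESS

Let $U$ be a finite set of binary variables, divided into nonempty sets $A$ and $B$ and a set $Z$ of size $n$. We write $a,b,z$ for values of these sets, and call a value of $U$ a *point*. A *context* is an event that fixes the values of some, possibly none, of the variables in $Z$. The *table* of a context $C$ is the matrix

$$M_C(a,b)=\sum_{z\in C}p(a,b,z).$$

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. Equivalently, it is the least number of nonnegative vectors of which every row is a nonnegative combination. For $M_C$, this is the least number of states of a hidden variable that makes $A$ and $B$ conditionally independent in the context $C$.

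*Definition:* The *degree of relatedness* $\operatorname{rel}(p)$ is the largest nonnegative rank of the table of a context.

A *split* is a partition $(V,W)$ of $U$ with $A\subseteq V$ and $B\subseteq W$. A *term* is a function $f(V)g(W)$, where $(V,W)$ is a split and $f,g\ge0$. By Theorems 1, 3, and 4 of [8], a distribution is a term exactly when no trail joins $A$ to $B$ in its minimal Bayesian networks.

*Definition:* The *degree of connectedness* $\operatorname{con}(p)$ is the least number of terms that sum to $p$. Different terms may use different splits.

In other words, $\operatorname{con}(p)$ is the least number of values of a hypothesis variable $h$ such that $A$ and $B$ are disconnected in each $p(U\mid h)$. Both degrees are unchanged by scaling, so we also apply them to unnormalized functions. We let $F(r,n)$ be the largest value of $\operatorname{con}(p)$ over strictly positive $p$ with $|Z|=n$ and $\operatorname{rel}(p)\le r$.

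**Lemma 1:** Every $p$ satisfies $\operatorname{rel}(p)\le\operatorname{con}(p)\le2^n\operatorname{rel}(p)$. The function $F$ is nondecreasing in both arguments, and $F(1,n)=1$.

*Proof:* Summing a term over a context gives a nonnegative matrix of rank at most one. This proves the first inequality. For the second, decompose the table of each full assignment $z$ and attach the indicator of $z$ to the $A$ side.

Monotonicity in $r$ is immediate. Adding an independent fair bit to $Z$ preserves $\operatorname{rel}$. It cannot reduce $\operatorname{con}$, because summing out the bit takes terms to terms.

Finally, let $p$ be strictly positive with $\operatorname{rel}(p)=1$. Independence of $A$ and $B$ survives conditioning on some of their own variables. Hence any variable of $A$ and any variable of $B$ are independent given every assignment to every subset of the remaining variables. By Theorems 7 and 3 of [8], they are disconnected in every minimal network. So $p$ is a term. ∎

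Given a split $(V,W)$ and points $e,e'$, let $e\diamond e'$ be the point that agrees with $e$ on $V$ and with $e'$ on $W$. The next lemma is a weighted form of the fooling set argument of communication complexity (see [4], and [5] for covers that use several partitions).

**Lemma 2:** Let $P$ be a sum of $K$ terms, and let $X$ be a set of points at which $P$ is positive. Then $X$ can be divided into at most $K$ classes, each with its own split, such that any two points $e,e'$ of a class satisfy

$$P(e\diamond e')\,P(e'\diamond e)\ \ge\ P(e)P(e')/K^2. \tag{1}$$

*Proof:* Assign each $e\in X$ to a term $q$ with $q(e)\ge P(e)/K$. For the split of $q$ we have $q(e\diamond e')q(e'\diamond e)=q(e)q(e')$. Since $P\ge q$, inequality (1) follows. ∎

We use zeros to prove lower bounds and then remove them by perturbation.

**Lemma 3:** If nonnegative functions $P_\eta$ converge to $P$ as $\eta\to0^+$, then $\operatorname{con}(P_\eta)\ge\operatorname{con}(P)$ for all sufficiently small $\eta>0$.

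*Proof:* Suppose that $P_\eta$ is a sum of $K$ terms along a sequence tending to zero. Pass to a subsequence on which the $K$ splits are fixed. The terms are bounded, so on a further subsequence they converge. A limit of nonnegative matrices of rank at most one is again such a matrix. Hence $P$ is a sum of $K$ terms. ∎

## III. TWO HIDDEN STATES

A nonnegative matrix of rank at most two has nonnegative rank at most two [3]. Consequently, a nonnegative *difference* of two terms has degree of relatedness at most two. If the two terms have the same split, its degree of connectedness is also at most two. We show that different splits can make that degree exponential.

**Theorem 4:** For every $k\ge1$ there is a strictly positive binary distribution $p$ with $|A|=2k$, $|B|=k+1$, and $|Z|=3k$ such that $\operatorname{rel}(p)\le2$ and $\operatorname{con}(p)\ge2^k/3$.

Put $m=2^k$ and $I=\{0,\dots,m-1\}$. We first need an encoding of $I$ that a split cannot usefully cut. The following Sidon code is due to Lindström [11]. Identify $I$ with the field $GF(2^k)$ through binary digits, and let $c(s)=(s,s^3)\in\{0,1\}^{2k}$. Field arithmetic is used only in this definition and in the next proof.

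**Lemma 5:** Divide the $2k$ coordinates into two parts, one of which may be empty. Let $J\subseteq I$ be such that, for all $i,i'\in J$, exchanging the second parts of $c(i)$ and $c(i')$ gives two codewords. Then the words $c(i)$, $i\in J$, all agree on the first part or all agree on the second.

*Proof:* Let $i\ne i'$, and let the exchange give $c(s)$ and $c(s')$. Then

$$s+s'=i+i'=d\ne0,\qquad s^3+s'^3=i^3+i'^3.$$

In characteristic two, $s^3+s'^3=d^3+dss'$. Hence $ss'=ii'$, and so $\{s,s'\}=\{i,i'\}$. It follows that $c(i)$ and $c(i')$ agree on one of the parts.

Now suppose that two of the words differ on the first part. They agree on the second. Any other word differs from at least one of them on the first part, and so shares their second part. ∎

*Proof of Theorem 4:* Let $A$ encode a pair $a=(i,j)\in I^2$, and let $B$ encode an integer $b$ with $-m\le b<m$. Let $Z$ consist of a word $x$ of $2k$ bits and the $k$ binary digits of a number $t\in I$.

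Define $\omega(d)$ to be $2m^2$ for $d<0$, to be $1$ for $d=0$, and to be $0$ for $d>0$. For $s\in I$, put

$$\Phi=(t-s-b)^2+2(s-i)(t-j)+\omega(s-i)+\omega(t-j)-1 .$$

We claim that $\Phi\ge0$. If $s<i$ or $t<j$, then $\Phi\ge2m^2-2(m-1)^2-1>0$. Otherwise the product $2(s-i)(t-j)$ is nonnegative, and either it is at least two or one of the values of $\omega$ is one. Moreover,

$$\Phi=0\quad\text{if } b=t-s \text{ and either } (s=i,\ t>j) \text{ or } (s>i,\ t=j). \tag{2}$$

The products $st$ cancel when $\Phi$ is expanded, and this allows the following factorization. Let $\lambda=m+1$. For $x=c(s)$, define

$$
\begin{aligned}
u_1(a,x)&=\lambda^{\omega(s-i)-2j(s-i)}, & v_1(b,t)&=\lambda^{(t-b)^2},\\
u_2(a,t)&=\lambda^{1+2it-\omega(t-j)}, & v_2(b,x)&=\lambda^{-s^2-2sb}.
\end{aligned}
$$

When $x$ is not a codeword, put $u_1=v_2=0$. Let

$$P=u_1v_1-u_2v_2 .$$

On codewords, $u_1v_1/(u_2v_2)=\lambda^\Phi$, so $P=u_1v_1(1-\lambda^{-\Phi})$. Elsewhere $P=0$. Thus $0\le P\le u_1v_1$.

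For $\eta>0$, the function $P_\eta=(u_1+\eta)v_1-u_2v_2$ is strictly positive and is a difference of two terms. Each of its tables has rank at most two, so $\operatorname{rel}(P_\eta)\le2$. By Lemma 3, it remains to show that $\operatorname{con}(P)\ge m/3$.

Suppose that $P$ is a sum of $K$ terms. We may assume $K<m$. For $(i,j)\in I^2$, let $e_{ij}$ be the point with

$$a=(i,j),\qquad b=j-i,\qquad x=c(i),\qquad t=j .$$

At this point $\Phi=1$, and therefore $P(e_{ij})=m\lambda^{i^2}$. Apply Lemma 2 to these $m^2$ points. Let $O$ be a class and $(V,W)$ its split. It suffices to prove $|O|\le3m$.

By (1), $P$ is positive at $e\diamond e'$ for all $e,e'\in O$, so the word $x$ at each such point is a codeword. Lemma 5 leaves two cases.

*Case 1: The codewords occurring in $O$ agree on their coordinates in $V$.* Suppose that $e_{ij},e_{i'j}\in O$ with $i<i'$. The point $e_{ij}\diamond e_{i'j}$ has $a=(i,j)$, $b=j-i'$, $s=i'$, and $t=j$. By (2), $P$ vanishes there, contrary to (1). So $O$ contains at most one point for each $j$, and $|O|\le m$.

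*Case 2: They agree on their coordinates in $W$.* Write $j=j_V+j_W$, where $j_V$ is the contribution of those binary digits of $t$ that lie in $V$. The integer $2j_V-i$ takes fewer than $3m$ values. We show that it takes different values at different points of $O$.

Suppose that distinct points $e=e_{ij}$ and $e'=e_{i'j'}$ give the same value. Put $d=j'_V-j_V$, so that $i'=i+2d$. The exchanged points are as follows.

| point | $a$ | $s$ | $t$ | $b$ |
|---|---|---|---|---|
| $e\diamond e'$ | $(i,j)$ | $i$ | $j'-d$ | $j'-i'$ |
| $e'\diamond e$ | $(i',j')$ | $i'$ | $j+d$ | $j-i$ |

If $d=0$, then $i=i'$ and we may assume $j<j'$. By (2), $P(e\diamond e')=0$, contrary to (1).

If $d\ne0$, observe that both exchanged points have $u_1=\lambda$ and $t-b=i+d$. Since $P\le u_1v_1$,

$$
\frac{P(e\diamond e')P(e'\diamond e)}{P(e)P(e')}
\le\frac{\lambda^{2+2(i+d)^2}}{m^2\lambda^{i^2+(i+2d)^2}}
=\frac{\lambda^{2-2d^2}}{m^2}
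\le\frac1{m^2}<\frac1{K^2}.
$$

This also contradicts (1). Hence $|O|\le3m$ in both cases, and $K\ge m/3$. ∎

## IV. THREE OR MORE HIDDEN STATES

With a third state, the upper bound of Lemma 1 is attained up to a constant factor.

**Theorem 6:** Let $n\ge1$.

1. There is a strictly positive binary distribution $p$ with $|A|=|B|=|Z|=n$, $\operatorname{rel}(p)\le3$, and $\operatorname{con}(p)=2^n$.
2. For every $r\ge1$, we have $(r-6r^{4/5}-4)\,2^n\le F(r,n)\le r2^n$.

Both parts use one construction. Call a nonnegative $k\times k$ matrix $N$ *fooling* if its diagonal is positive and $N_{ij}N_{ji}=0$ whenever $i\ne j$. Fix such a matrix with all entries below one.

Read $z$ as an integer in $\{0,\dots,2^n-1\}$. Let $a=(\alpha,i)$ and $b=(\beta,j)$, where $\alpha,\beta$ lie in the same range and $i,j\in\{1,\dots,k\}$. The indices $i,j$ are encoded through any map from bit strings onto $\{1,\dots,k\}$. They need no bits when $k=1$. Define

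$$P(a,b,z)=(\alpha-z-N_{ij})\,\mathbf 1\{z<\alpha\}+(\beta-\alpha+N_{ij})\,\mathbf 1\{z=\beta\}.$$

When both indicators equal one, the two summands cancel. When exactly one equals one, its coefficient is nonnegative. Thus $P\ge0$, and

$$P=0\quad\text{if } z=\beta<\alpha,\quad\text{or if } z\ge\alpha \text{ and } z\ne\beta. \tag{3}$$

**Lemma 7:** $\operatorname{con}(P)\ge k2^n$.

*Proof:* For each pair $(w,i)$, choose a point with $a=b=(w,i)$ and $z=w$. There $P=N_{ii}>0$. Let $e,e'$ be the points of distinct pairs $(w,i)$ and $(w',i')$, and take any split. By Lemma 2, it suffices to show that $P$ vanishes at $e\diamond e'$ or at $e'\diamond e$.

If $w=w'$, the two values are $N_{ii'}$ and $N_{i'i}$, and one of them is zero.

Otherwise assume $w>w'$. Let $z$ and $z'$ be the values of $Z$ at $e\diamond e'$ and $e'\diamond e$. Exchanging binary digits preserves the sum, so $z+z'=w+w'$. The first point has $\alpha=w$ and $\beta=w'$. If $P$ is positive there, then (3) gives $z\ne w'$, and hence also $z<w$. Therefore $z'\ne w$ and $z'>w'$. The second point has $\alpha=w'$ and $\beta=w$, so $P$ vanishes there by (3). ∎

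*Proof of Theorem 6:* By Lemmas 3 and 7, the strictly positive function $P+\eta$ has degree of connectedness at least $k2^n$ for small $\eta>0$. We compute its tables.

Let $E$ be any nonempty set of values of $Z$, and let $z_0$ be its least element. Then

$$\sum_{z\in E}(P+\eta)=\eta|E|+\sum_{z\in E,\ z_0<z<\alpha}(\alpha-z-N_{ij})+R, \tag{4}$$

where

$$
R=\begin{cases}
(\alpha-z_0-N_{ij})\,\mathbf 1\{\beta\notin E\}+(\beta-z_0)\,\mathbf 1\{\beta\in E\}, & \alpha>z_0,\\[2pt]
\big((z_0-\alpha)+N_{ij}+(\beta-z_0)\big)\,\mathbf 1\{\beta\in E\}, & \alpha\le z_0.
\end{cases}
$$

For part 1, take $k=1$ and $N=(1/2)$. By (4), every row of the table is a nonnegative combination of the three nonnegative vectors

$$\mathbf 1\{\beta\notin E\},\qquad \mathbf 1\{\beta\in E\},\qquad(\beta-z_0)\,\mathbf 1\{\beta\in E\}.$$

Hence $\operatorname{rel}(P+\eta)\le3$. One term for each value of $A$ always suffices, so $\operatorname{con}(P+\eta)=2^n$.

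For part 2, we use a fooling matrix of low rank, obtained by Kronecker powers as in [4]. The sum of the $4\times4$ identity matrix and the cyclic shift is fooling and has rank three. Its Kronecker powers and their principal submatrices are also fooling. So for every $k$ there is a $k\times k$ fooling matrix $N^0$ of rank at most

$$3^{\lceil\log_4k\rceil}\le3k^{4/5}.$$

Next we use the fact that a small low-rank perturbation of the all-ones matrix has small nonnegative rank (compare [9]). Let $\mathbf 1,y_1,\dots,y_{\rho-1}$ be a basis of the space spanned by the all-ones vector and the rows of $N^0$. Thus $\rho\le3k^{4/5}+1$. Put $y_\rho=-\sum_{l<\rho}y_l$ and $g_l=\mathbf 1+\tau y_l$ for $1\le l\le\rho$.

For small $\tau>0$, the vectors $g_l$ are positive and form a basis of this space, in which every coordinate of $\mathbf 1$ equals $1/\rho$. Choose $\epsilon>0$ so small that $N=\epsilon N^0$ has entries below one and every vector $(1-N_{ij})_j$ has positive coordinates in this basis.

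For $z<\alpha$ we have $\alpha-z-N_{ij}=(\alpha-z-1)+(1-N_{ij})$. As a function of $j$, this is a nonnegative combination of the $g_l$. By (4), every row of the table is therefore a nonnegative combination of the following nonnegative functions of $(\beta,j)$:

- $g_l(j)\,\mathbf 1\{\beta\notin E\}$ and $g_l(j)\,\mathbf 1\{\beta\in E\}$, for $1\le l\le\rho$;
- $N_{ij}\,\mathbf 1\{\beta\in E\}$, for $1\le i\le k$;
- $(\beta-z_0)\,\mathbf 1\{\beta\in E\}$.

Consequently,

$$\operatorname{rel}(P+\eta)\le k+2\rho+1\le k+6k^{4/5}+3 .$$

Take $k=\lfloor r-6r^{4/5}-3\rfloor$. If $k<1$, the asserted lower bound is negative. Otherwise $\operatorname{rel}(P+\eta)\le r$, and so $F(r,n)\ge k2^n$. The upper bound is Lemma 1. ∎

The set $E$ in this proof was arbitrary. Part 1 therefore also holds when $A$, $B$, and $Z$ are regarded as three variables with $2^n$ values each, and every disjunction of values of $Z$ counts as a context. Disjunctive contexts restore the equivalence for three nonbinary variables when $r=1$ [8, Theorem 5], but they give no bound independent of the domain sizes when $r=3$.

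## V. APPROXIMATE REPRESENTATIONS

The preceding results concern exact representations, and their proofs rely on events of very small probability. One might hope that a few hypotheses always give a good approximation. The next theorem shows that they do not. Write $\Delta(p,q)=\frac12\sum|p-q|$ for total variation distance.

**Theorem 8:** For every $k\ge1$ there is a strictly positive binary distribution $p$ with $|A|=|B|=k+1$, $|Z|=10k$, and $\operatorname{rel}(p)\le3$ that has the following two properties.

1. Some distribution $q$ with $\operatorname{con}(q)=1$ satisfies $\Delta(p,q)\le1/4$.
2. Every distribution $q$ with $\operatorname{con}(q)\le K$ satisfies
$$\Delta(p,q)\ge\frac14-4\left(\frac{K^3}{2^k}\right)^{1/5}.$$

For these distributions, $o(2^{n/30})$ hypotheses are asymptotically no better than one.

A context treats a binary variable in one of three ways: it fixes the variable to 0, fixes it to 1, or leaves it unobserved. A dependence between $A$ and $B$ can be designed to vanish under any chosen one of these treatments. We superimpose $2^k$ dependences so that, among any three, some variable has a different vanishing treatment for each. No context then reveals more than two of them. The proof is given in the Appendix.

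## VI. SUMMARY

For strictly positive binary distributions, the equivalence of relatedness and connectedness does not extend to their degrees. One hidden state in every context implies a single disconnected network. Two hidden states may require exponentially many such networks. From three states on, the worst case is within a constant factor of treating every assignment to the other variables separately.

Two questions remain for $r=2$. The growth of $F(2,n)$ is known only to lie between the orders $2^{n/3}$ and $2^n$. We also do not know whether a lower bound like that of Theorem 8 holds with two states.

## APPENDIX

We prove Theorem 8. Put $m=2^k$, $\ell=9k$, $D=2m$, and $\eta=1/m$.

*The construction.* We need words $w(y)\in\{0,1,\star\}^\ell$, indexed by $y\in\{0,1\}^k$, such that the words of any three distinct indices show three different symbols in some coordinate. Such families are called trifferent codes (see [10], and [2] for better constructions). Independent uniform words suffice here. A given triple fails with probability $(7/9)^{9k}<m^{-3}$, and there are fewer than $m^3$ triples.

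Let $Q_y\subseteq\{0,1\}^\ell$ be the subcube of strings that agree with $w(y)$ wherever $w(y)$ is not $\star$. Write $z=(x,y)$ with $x\in\{0,1\}^\ell$ and $y\in\{0,1\}^k$. For $a=(a_0,\dots,a_k)$, put

$$\chi_y(a)=(-1)^{a_0+y_1a_1+\dots+y_ka_k}.$$

Under the uniform distribution on the $D$ values of $a$, these $m$ functions are orthonormal and have mean zero. Put

$$\sigma(x)=(-1)^{x_1+\dots+x_\ell},\qquad S(a,b,x,y)=\sigma(x)\chi_y(a)\chi_y(b),$$

and define

$$p(a,b,x,y)=\frac1{mD^2}\left(\frac{\eta}{2^\ell}+(1-\eta)\,\frac{\mathbf 1\{x\in Q_y\}}{|Q_y|}\Big(1+\frac S2\Big)\right).$$

This is a strictly positive distribution. Under $p$, the index $y$ is uniform, each of $a$ and $b$ is uniform given $z$, and $\mathbb E_pS=(1-\eta)/2$. The term $p(z)/D^2$ is at distance $(1-\eta)/4$ from $p$, which proves property 1.

*The degree of relatedness.* A context has the form $C=C_x\times C_y$. Its table satisfies

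$$D^2M_C(a,b)=p(C)+\frac12\sum_{y\in C_y}c_y\,\chi_y(a)\chi_y(b),\qquad c_y=\frac{1-\eta}{m|Q_y|}\sum_{x\in Q_y\cap C_x}\sigma(x).$$

Clearly $\sum_{y\in C_y}|c_y|\le p(C)$. The parity $\sigma$ sums to zero on every subcube of positive dimension, so $c_y\ne0$ only if $Q_y\cap C_x$ is a single point.

Take three distinct indices and a coordinate at which their words show $0$, $1$, and $\star$. If $C_x$ fixes this coordinate, one of the three intersections is empty. If it does not, the intersection belonging to the word with $\star$ is not a single point. Hence at most two of the coefficients are nonzero.

Call these coefficients $c_1,c_2$, padding with zeros if needed, so that $|c_1|\ge|c_2|$. Let $\xi_1,\xi_2$ be the corresponding characters. Row $a$ of $D^2M_C$ equals $L(\xi_1(a),\xi_2(a))$, where $L$ is the affine map given by

$$L(u,v)(b)=p(C)+\tfrac12\big(c_1u\,\xi_1(b)+c_2v\,\xi_2(b)\big).$$

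The square $[-1,1]^2$ lies in the triangle with vertices $(-2,-1)$, $(2,-1)$, and $(0,3)$. The vector $L$ is nonnegative at these vertices, because both $|c_1|+|c_2|/2$ and $3|c_2|/2$ are at most $p(C)$. Every row is thus a convex combination of three nonnegative vectors, and $\operatorname{rel}(p)\le3$.

*Property 2.* Let $q$ be a mixture of distributions $q_1,\dots,q_K$, where $q_h$ is a term with split $(V_h,W_h)$. Put

$$\delta=(K^3/m)^{1/5},\qquad T=K/\delta,\qquad\gamma=\delta^2/T .$$

We construct a function $G$ with values in $[-1,1]$ whose expectations under $p$ and $q$ are far apart.

Write $z_{V_h}$ and $z_{W_h}$ for the two parts of $z$. Under $q_h$ they are independent. Given $z$, the values $a$ and $b$ are independent with distributions $q_h(a\mid z_{V_h})$ and $q_h(b\mid z_{W_h})$. We take these distributions to be uniform when the condition has probability zero.

Call $a$ *heavy* for $(h,z)$ if $q_h(a\mid z_{V_h})>T/D$, and define heavy values of $b$ in the same way. For each $(h,z)$, at most $D/T$ values of $a$, and at most $D/T$ values of $b$, are heavy. For $v\in\{0,1\}^k$, put

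$$f_{h,v}(z)=\sum_{a\text{ not heavy}}q_h(a\mid z_{V_h})\chi_v(a),\qquad g_{h,v}(z)=\sum_{b\text{ not heavy}}q_h(b\mid z_{W_h})\chi_v(b).$$

The first function depends only on $z_{V_h}$, and the second only on $z_{W_h}$. By Bessel's inequality,

$$\sum_v f_{h,v}(z)^2\le D\sum_{a\text{ not heavy}}q_h(a\mid z_{V_h})^2\le T,\qquad\text{and likewise}\qquad\sum_v g_{h,v}(z)^2\le T. \tag{5}$$

Let $H_h=\{v:\mathbb E_{q_h}f_{h,v}^2>\gamma\}$. By (5), $|H_h|\le T/\gamma$.

Call a point $(a,b,x,y)$ *bad for $h$* if $a$ or $b$ is heavy for $(h,z)$, or if $y\in H_h$. Let $G=-1$ at points that are bad for some $h$, and let $G=S$ elsewhere. By the uniformity properties of $p$, the bad points have $p$-probability at most

$$\frac{2K}{T}+\frac{KT}{\gamma m}=2\delta+\frac{K^3}{\delta^4m}=3\delta .$$

Hence

$$\mathbb E_pG\ge\frac{1-\eta}2-6\delta. \tag{6}$$

For each $h$, we have $G\le S\cdot\mathbf 1\{\text{not bad for }h\}$ at every point. Conditioning on $z$ and then applying the Cauchy–Schwarz inequality gives

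$$
\begin{aligned}
\mathbb E_{q_h}G
&\le\mathbb E_{q_h}\big[\sigma(x)\,f_{h,y}(z)\,g_{h,y}(z)\,\mathbf 1\{y\notin H_h\}\big]\\
&\le\Big(\sum_{v\notin H_h}\mathbb E_{q_h}\big[f_{h,v}^2\,g_{h,v}^2\big]\Big)^{1/2}\\
&=\Big(\sum_{v\notin H_h}\mathbb E_{q_h}f_{h,v}^2\cdot\mathbb E_{q_h}g_{h,v}^2\Big)^{1/2}
\le(\gamma T)^{1/2}=\delta .
\end{aligned}
$$

The first equality uses the independence of $z_{V_h}$ and $z_{W_h}$. The last inequality uses (5) and the definition of $H_h$. Averaging over $h$ yields $\mathbb E_qG\le\delta$. Since $\eta\le\delta$, inequality (6) gives

$$\Delta(p,q)\ge\tfrac12\big(\mathbb E_pG-\mathbb E_qG\big)\ge\frac14-\frac\eta4-\frac{7\delta}2\ge\frac14-4\delta .\qquad∎$$
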